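# The Cost of Fixed Arity in Learning Derived ω-Tree Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin, Antonopoulos and Fisman learn the set of $d$-ary ω-trees whose paths lie in a weak regular language $L$. Their running time is polynomial in the size of a deterministic word acceptor for $L$ and of the counterexamples. We study this guarantee when the target is measured instead by the number $n$ of states of a smallest nondeterministic Büchi tree acceptor.

For every fixed $d\ge2$ and alphabets of $2\le s\le2^n$ letters, the worst-case size of a deterministic Büchi word acceptor for $L$ is $2^{\Theta(\log s\cdot\log(2n/\log s))}$. For weak languages over a fixed alphabet, it lies between $n^{\rho/3-o(1)}$ and $O(n^{\rho/2+1})$, where $\rho=\log_d s$. In particular, the quadratic bound for good-for-games acceptors does not carry over to trees of fixed arity.

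For fixed $s>d$, their algorithm is therefore polynomial in $n$ with exponent $O(\rho)$. Nondeterministic Büchi hypotheses do not remove this dependence: unless $\mathrm P=\mathrm{NP}$, no polynomial time learner can keep them within $O(n^c)$ states for $c<\rho/18$.

## 1. Introduction

In query learning, an algorithm identifies an unknown language by asking a teacher about individual examples and about proposed hypotheses. Its efficiency is judged against the size of a smallest description of the target. The strength of a polynomial time guarantee therefore depends on which descriptions are counted.

Angluin, Antonopoulos and Fisman [AAF19] obtained such a guarantee for languages of infinite trees. For an ω-word language $L$, the derived language $\mathrm{Trees}_d(L)$ contains the $d$-ary trees whose paths all belong to $L$. By a reduction to the algorithm of Maler and Pnueli [MP95], they learn $\mathrm{Trees}_d(L)$ for every weak regular $L$. Although the target is a tree language, its size is taken to be that of a deterministic *word* acceptor for $L$. Can the guarantee be strengthened to refer to a smallest, possibly nondeterministic, *tree* acceptor?

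Earlier work suggests that this costs little. Kupferman, Safra and Vardi [KSV06] translated Büchi tree acceptors for derived languages into deterministic Büchi word acceptors of exponential size. Boker et al. [BKKS13] showed that word acceptors that are good for trees are good for games. Kuperberg and Skrzypczak [KS15] then determinized good-for-games Büchi acceptors at quadratic cost. Such acceptors can be smaller than deterministic ones [CPT26], but not in the weak case [BL19]. Accordingly, Section 3.2 of [AAF19] states a quadratic bound for passing from a Büchi acceptor for $\mathrm{Trees}_d(L)$ to a deterministic acceptor for $L$.

However, the step from trees to games needs trees with sufficiently many directions, and in the learning problem $d$ is fixed. We show that the quadratic bound then fails, already for binary trees over 65 letters. The learning theorems of [AAF19] do not use that bound, and the theorem of [KS15] on good-for-games acceptors is unaffected.

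We determine the true blow-up for every alphabet size, up to a constant factor in the exponent. It is polynomial for a fixed alphabet, $n^{\Theta(\log n)}$ for $n$ letters, and $2^{\Theta(n)}$ for $2^n$ letters. A learner might hope to avoid the blow-up by using nondeterministic hypotheses itself. We show that, unless $\mathrm P=\mathrm{NP}$, the exponent of their size must still grow in proportion to $\log_d s$.

The lower bounds rest on one observation. The first $2\ell$ levels of a tree contain at most $d^{2\ell}$ of the $s^{2\ell}$ possible words. A tree acceptor can therefore guess a short fingerprint that makes no mistakes on the tree at hand, while a deterministic acceptor must be prepared for every word.

Sections 2 and 3 give definitions and preliminary facts, and Section 4 states the results. Section 5 constructs the examples, Section 6 proves the upper bounds, and Section 7 gives the hardness reduction.

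## 2. Definitions

### 2.1. Words and trees

We follow the conventions of [AAF19]. The alphabet $\Sigma$ has $s\ge2$ letters, one of which is called $0$. The arity $d\ge2$ is fixed, $D=\{1,\dots,d\}$, and $\rho=\log_d s$. Other logarithms are binary unless written $\ln$.

A *residual* of $L\subseteq\Sigma^\omega$ is a set $x^{-1}L=\{w: xw\in L\}$ with $x\in\Sigma^*$.

An *ω-tree* is a map $t:D^+\to\Sigma$. Siblings may have equal labels. A node *spells* the word labeling the path from the root to it, and $\mathrm{paths}(t)$ is the set of words labeling infinite paths. We put
$$\mathrm{Trees}_d(L)=\{t:\mathrm{paths}(t)\subseteq L\}.$$
The tree in which every path is labeled $w$ is denoted $\mathrm{tree}_d(w)$.

### 2.2. Acceptors

An acceptor $M$ has $|M|$ states and recognizes the language $[\![M]\!]$. NFW stands for nondeterministic finite word acceptor. NBW and DBW stand for nondeterministic and deterministic Büchi word acceptor, and NBT for nondeterministic Büchi tree acceptor.

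A transition of a tree acceptor reads the $d$ labels of the children of a node and assigns states to those children. A run is accepting if every path satisfies the acceptance condition. All acceptance conditions depend only on the set of states visited infinitely often.

For a word acceptor $M$, the tree acceptor $M^{T,d}$ has the same states and acceptance condition, and follows a transition of $M$ independently along each edge. Clearly $[\![M^{T,d}]\!]\subseteq\mathrm{Trees}_d([\![M]\!])$.

The class of weak regular languages is denoted $\mathbb{DwPW}$. It contains every language in which membership depends only on a prefix of fixed length.

### 2.3. Types of queries

Examples are regular trees, given by deterministic finite automata over $D$ whose transitions output letters. A *membership query* asks whether such a tree belongs to the target. An *equivalence query* proposes a tree acceptor and is answered by "yes" or by a counterexample. We count the final output among the hypotheses.

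As in [AAF19], a learner is *polynomial time* if, at every moment, its running time is polynomial in the size of a smallest DBW for $L$ and the size $m$ of the largest counterexample so far. Learners are deterministic.

## 3. Good for $d$-ary trees

Call a word acceptor $M$ *good for $d$-ary trees* if $[\![M^{T,d}]\!]=\mathrm{Trees}_d([\![M]\!])$. A standard construction shows that such acceptors describe derived languages as succinctly as arbitrary tree acceptors do.

**Lemma 3.1.** *For every tree acceptor $N$ there is a word acceptor $M_N$, with the same kind of acceptance condition and at most $|N|$ states, such that the following hold.*

1. *$M_N$ accepts exactly the paths of trees in $[\![N]\!]$.*
2. *If $[\![N]\!]=\mathrm{Trees}_d(L)$, then $M_N$ recognizes $L$ and is good for $d$-ary trees.*
3. *If $N$ is an NBT, then $M_N$ is computable in polynomial time. Given a prefix $u$ of a word in $[\![M_N]\!]$, one can also compute in polynomial time a regular tree in $[\![N]\!]$ with a path beginning with $u$.*

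*Proof.* Assume $[\![N]\!]\neq\emptyset$, the other case being trivial. Delete the states from which no tree is accepted, together with the transitions that use them. Let $M_N$ move from $q$ to $q'$ on $a$ if some remaining transition from $q$ assigns $q'$ to a child labeled $a$.

An accepting run of $N$ restricts to an accepting run of $M_N$ on each path. Conversely, take an accepting run of $M_N$, realize each step by a transition of $N$, and attach accepted trees at the other children. The resulting tree is accepted by $N$. This proves (1).

For (2), each $w\in L$ is a path of $\mathrm{tree}_d(w)$, so $[\![M_N]\!]=L$. Moreover $[\![N]\!]\subseteq[\![M_N^{T,d}]\!]\subseteq\mathrm{Trees}_d(L)$.

For (3), NBT emptiness is a Büchi game, for which the winning region and a positional winning strategy are computable in polynomial time [GTW02]. The strategy supplies a regular accepted tree for each remaining state. Attach these trees along a run on $u$ and at its end. ∎

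A word acceptor is *good for games* if its transitions can be chosen, knowing only the prefix read so far, so that every word in its language receives an accepting run. We use two known results.

**Theorem 3.2** ([KS15]). *Every good-for-games NBW $M$ has an equivalent DBW with $O(|M|^2)$ states.*

**Theorem 3.3** ([Sta83]). *Every weak regular language is recognized by a DBW with one state for each of its residuals.*

## 4. Learning succinctly described tree languages

Let $f_d(n,s)$ be the maximum size of a smallest DBW for $L$, over all languages $L$ on $s$ letters such that $\mathrm{Trees}_d(L)$ has an NBT with at most $n$ states. Let $f_d^{\mathrm{weak}}(n,s)$ be the same maximum over weak regular $L$.

**Theorem 4.1.** *Fix $d\ge2$. For all sufficiently large $n$ and all $2\le s\le2^n$, both $f_d(n,s)$ and $f_d^{\mathrm{weak}}(n,s)$ are*
$$2^{\Theta(\log s\,\cdot\,\log(2n/\log s))},$$
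*with constants depending only on $d$.*

**Theorem 4.2.** *For fixed $d,s\ge2$,*
$$n^{\rho/3-o(1)}\ \le\ f_d^{\mathrm{weak}}(n,s)\ \le\ 4sn(2n)^{\rho/2}.$$
*The lower bound also holds for the size of deterministic tree acceptors for the derived language.*

Thus the blow-up is superquadratic whenever $s>d^6$. Every learner with deterministic hypotheses must, on some targets, produce an output with $n^{\rho/3-o(1)}$ states.

In the other direction, the algorithm of [AAF19] runs in time polynomial in $n^{\rho/2+1}$ and $m$. The parameters $s$ and $d$ enter that algorithm only through multiplicative constants. For fixed $s>d$, its time is thus polynomial in $n+m$ of degree $O(\rho)$, and its hypotheses have the form $M^{T,d}$. The next theorem shows that, unless $\mathrm P=\mathrm{NP}$, this degree is optimal up to a constant factor even if $M$ may be nondeterministic.

**Theorem 4.3.** *Fix $d,s\ge2$ and $0<c<\rho/18$. Let $n$ denote the size of a smallest NBT for the target. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm learns $\mathrm{Trees}_d(\mathbb{DwPW})$ with membership and equivalence queries while satisfying either of the following conditions.*

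1. *Every hypothesis is an NBT with $O(n^c)$ states.*
2. *Every hypothesis is $M^{T,d}$ for an NBW $M$ with $O((n+m)^c)$ states.*

## 5. A family of succinct targets

For $B\subseteq\Sigma^\ell$, define
$$L_B=\Sigma^\omega\setminus\{zz:z\in\Sigma^\ell\setminus B\}\,\Sigma^\omega .$$
A word belongs to $L_B$ if its first two blocks of length $\ell$ differ, or if the second block is in $B$. This language is weak regular.

For example, take $d=2$, $\ell=1$ and $B=\emptyset$. A deterministic acceptor must remember the first letter. But a binary tree contains at most four pairs of first and second letters. A tree acceptor can guess a coloring of $\Sigma$ with a few colors that separates these pairs, and a fixed list of $O(\log s)$ colorings suffices for all trees.

The general construction uses the classical fingerprint test for inequality and Newman's method for reducing the number of random seeds [New91]. It also lets the acceptor adjust the fingerprint as it descends. This reduces the required range of the fingerprint from about $d^{2\ell}$ to about $d^{\ell}$.

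### 5.1. Fingerprints for a tree

Let $b=\lceil\sqrt\ell\,\rceil$. Divide $\{1,\dots,\ell\}$ into consecutive intervals $I_1,\dots,I_J$ of length at most $b$, with $J\le b$. Put
$$r=2d^{\ell+b},\qquad C=\lceil\log(2Jd^\ell)\rceil .$$
A *table* is a map $\theta:\{1,\dots,\ell\}\times\{1,\dots,C\}\times\Sigma\to\mathbb Z_r$. For a sequence of *options* $o\in\{1,\dots,C\}^J$, the fingerprint of $z\in\Sigma^\ell$ is
$$g_{\theta,o}(z)=\sum_{j=1}^J\ \sum_{i\in I_j}\theta(i,o_j,z_i).$$

An *option assignment* chooses, for every $j$, an option $o_j$ at each node of depth $\min I_j-1$. Every node of depth $2\ell$ inherits a sequence $o$ from its ancestors.

A table $\theta$ *serves* a tree if some option assignment has the following property: whenever a node of depth $2\ell$ spells $zz'$, with $z,z'\in\Sigma^\ell$ distinct, its sequence $o$ satisfies $g_{\theta,o}(z)\ne g_{\theta,o}(z')$.

**Lemma 5.1.** *There is a list of $T=\lceil2d^{2\ell}\log s\rceil$ tables such that every tree is served by one of them.*

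*Proof.* Fix a tree. We first show that a uniformly random table serves it with probability at least $1/2$.

Reveal the table one interval at a time. Suppose that the entries for $I_1,\dots,I_{j-1}$ have been revealed and the corresponding options chosen. Let $a=\min I_j-1$ and $e=\max I_j$, and fix a node $v$ of depth $a$.

Consider the descendants of $v$ at depth $2\ell$ that spell a word $zz'$ in which the last difference between $z$ and $z'$ lies in $I_j$. Positions after $e$ cancel in $g_{\theta,o}(z)-g_{\theta,o}(z')$. This difference therefore involves no option after $o_j$, and the letters it involves are determined by the descendant's ancestor at depth $\ell+e$. Hence at most
$$d^{\ell+e-a}\le d^{\ell+b}=r/2$$
differences must be made nonzero at $v$.

Fix a value of $o_j$. Each of these differences is uniform in $\mathbb Z_r$, because it contains a fresh entry $\theta(i,o_j,z_i)$ with coefficient one. So this value of $o_j$ fails at $v$ with probability at most $1/2$.

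Distinct values of $o_j$ use disjoint fresh entries, so all $C$ values fail with probability at most $2^{-C}$. Choose the least successful value, or $1$ if there is none. There are at most $Jd^\ell$ pairs $(j,v)$, so with probability at least $1/2$ every choice succeeds.

Whether a table serves a tree depends on fewer than $2d^{2\ell}$ labels. For $T$ independent tables, the probability that some tree is unserved is therefore less than $s^{2d^{2\ell}}2^{-T}\le1$. ∎

### 5.2. The acceptor

**Lemma 5.2.** *There is a function $\varphi(\ell)=d^{3\ell+o(\ell)}$, depending only on $d$, with the following property. If an NFW $A$ recognizes $B\subseteq\Sigma^\ell$, then $\mathrm{Trees}_d(L_B)$ has an NBT with at most $|A|\,\varphi(\ell)\log s$ states.*

*Proof.* We describe an NBW $M$, all of whose states are accepting.

- On the first letter, $M$ guesses a table from the list of Lemma 5.1.
- On the first letter of each interval $I_j$ in the first block, it guesses and stores $o_j$.
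- It adds up the fingerprint of the first block and subtracts that of the second, using the same table and options.
- During the second block it also guesses a run of $A$. It may abandon this run at any time.
- On letter $2\ell$, it enters a sink accepting everything if the fingerprint difference is nonzero or the run of $A$ accepts. Otherwise it has no transition.

The number of states is at most
$$2+2\ell\cdot T\cdot C^J\cdot r\cdot(|A|+1).$$
This has the required form, because $C^J=2^{O(\sqrt\ell\log\ell)}$.

On a word beginning with $zz$, where $z\notin B$, the difference is zero and $A$ rejects. Hence $[\![M]\!]\subseteq L_B$, and so $[\![M^{T,d}]\!]\subseteq\mathrm{Trees}_d(L_B)$.

Conversely, let $t\in\mathrm{Trees}_d(L_B)$. Use a table that serves $t$ and its option assignment. Below each node of depth $\ell$ spelling some $z\in B$, follow a fixed accepting run of $A$ on $z$ for as long as the labels agree with $z$. Everywhere else, abandon $A$.

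Consider a node of depth $2\ell$ spelling $zz'$. If $z\ne z'$, the fingerprint difference is nonzero. If $z=z'$, then $z\in B$ and the run of $A$ accepts. So every path enters the sink. ∎

### 5.3. The lower bounds

Take $B=\emptyset$. The $s^\ell$ residuals
$$z^{-1}L_\emptyset=\Sigma^\omega\setminus z\Sigma^\omega\qquad(z\in\Sigma^\ell)$$
are distinct and nonempty. Every DBW for $L_\emptyset$ therefore has at least $s^\ell$ states.

The same holds for a deterministic acceptor of $\mathrm{Trees}_d(L_\emptyset)$. Let all nodes of depth $\ell$ spell $z$, and consider the state reached at the leftmost one. Fill the other subtrees with members of $\mathrm{Trees}_d(z^{-1}L_\emptyset)$. By determinism, this state accepts exactly $\mathrm{Trees}_d(z^{-1}L_\emptyset)$, so it determines $z$.

For fixed $s$, Lemma 5.2 permits $\ell=(1/3-o(1))\log_d n$. This proves the lower bounds in Theorem 4.2.

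For Theorem 4.1, choose a constant $K$, depending on $d$, with $\varphi(\ell)\le K^\ell$ for all $\ell\ge1$. If $n/\log s\ge K$, take
$$\ell=\lfloor\log_K(n/\log s)\rfloor=\Omega(\log(2n/\log s)).$$
Otherwise take $\ell=1$ over a subalphabet of $2^{\lfloor n/K\rfloor}$ letters, and treat the other letters as copies of one of these. This gives $2^{\Omega(n)}$ states, which suffices because $\log s\cdot\log(2n/\log s)=O(n)$.

## 6. Bounding the word acceptors

By Lemma 3.1, we may start from an NBW $M=(Q,q_0,\delta,F)$ for $L$ that has at most $n$ states and is good for $d$-ary trees.

### 6.1. Büchi languages

We adapt the argument that acceptors good for trees are good for games [BKKS13, BL19], which turns a strategy into a tree. With only $d$ directions, encoding one move takes several levels. We compensate by delaying the moves and by letting a move name a group of states.

**Lemma 6.1.** *Let $h\ge1$, and partition $Q$ into $p$ groups of size at most $w$, where $2p\le d^h$. Then $L$ has a good-for-games NBW with at most $2p\,2^w s^{2h}$ states.*

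*Proof.* A *move* is a pair $e=(G,\beta)$ of a group and a bit. For $P\subseteq Q$ and $y\in\Sigma^h$, let $\mathrm{Next}(P,y,e)$ be the set of states in $G$ reachable from $P$ on $y$. When $\beta=1$, we count only runs that enter $F$ during these $h$ steps.

Consider the following game. Adam chooses blocks $y_1,y_2,\ldots\in\Sigma^h$. After seeing $y_{j+1}$, and before seeing $y_{j+2}$, Eve chooses a move $e_j=(G_j,\beta_j)$. Put
$$P_0=\{q_0\},\qquad P_j=\mathrm{Next}(P_{j-1},y_j,e_j).$$
Call the play *successful* if all $P_j$ are nonempty and $\beta_j=1$ infinitely often. By König's lemma, a successful play yields an accepting run of $M$ on $y_1y_2\cdots$. Eve wins if the play is successful or this word is outside $L$. The winning condition is ω-regular, so the game is determined [GTW02].

Suppose that Adam has a winning strategy. Fix a surjection $\iota$ from $D^h$ onto the moves, and build a tree as follows. All nodes of depth $2h$ spell Adam's opening word $y_1y_2$. Below a node $v_1\cdots v_{j+1}$, with each $v_i\in D^h$, all paths continue with his reply $y_{j+2}$ to the moves $\iota(v_2),\dots,\iota(v_{j+1})$.

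Every path is labeled by a play that Adam wins, so its label is in $L$. Hence $M^{T,d}$ has an accepting run on this tree.

We use the run to select a path. Choose $v_1$ arbitrarily. Given $v_1\cdots v_j$, let $q_j$ be the state at that node and $G_j$ its group. Let $\beta_j$ record whether the run entered $F$ in the last $h$ steps. Choose $v_{j+1}$ with $\iota(v_{j+1})=(G_j,\beta_j)$.

By induction, $q_j\in P_j$ for every $j$. Since the run is accepting, $\beta_j=1$ infinitely often. This play follows Adam's strategy and is successful, a contradiction. So Eve has a winning strategy.

Now define an NBW with states $(P,u,\beta)$, where $P$ is a subset of a group, $|u|<2h$, and $\beta$ is a bit. It starts in $(\{q_0\},\varepsilon,0)$. On a letter $a$ it acts as follows.

- If $|ua|<2h$, it moves to $(P,ua,0)$.
- If $ua=yy'$ with $|y|=|y'|=h$, it chooses a move $e=(G,\beta')$ and goes to $(\mathrm{Next}(P,y,e),y',\beta')$.

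The accepting states are those with $P\neq\emptyset$ and $\beta=1$. Accepting runs correspond to successful plays, so every accepted word is in $L$. Eve's strategy produces an accepting run on every word of $L$ from its prefixes alone. ∎

To finish the proof of Theorem 4.1, take $w=\lceil\log s\rceil$ and $p=\lceil |Q|/w\rceil$, and let $h$ be least with $d^h\ge2p$. Then $h=O(\log(2n/\log s))$. By Lemma 6.1 and Theorem 3.2, $L$ has a DBW with
$$O\big((d^h\,s^{2h+1})^2\big)=2^{O(h\log s)}$$
states. ∎

### 6.2. Weak languages

For weak languages, Theorem 3.3 reduces the problem to counting residuals. Write $Q_x$ for the set of states reachable in $M$ on $x$.

**Lemma 6.2.** *Let $0\le j\le d^{|y|}$. Suppose that $(xy)^{-1}L$ is nonempty and is contained in none of $(x_1y)^{-1}L,\dots,(x_jy)^{-1}L$. Then $Q_x\not\subseteq Q_{x_1}\cup\dots\cup Q_{x_j}$.*

*Proof.* The case $j=0$ is clear. Otherwise choose $w_i\in(xy)^{-1}L\setminus(x_iy)^{-1}L$ for each $i$. There is a tree whose paths are exactly $yw_1,\dots,yw_j$: all its $d^{|y|}$ nodes of depth $|y|$ spell $y$, and each continues with one of the $w_i$.

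Form a tree in which every node of depth $|x|$ spells $x$ and has this subtree. It belongs to $\mathrm{Trees}_d(L)$, so it has an accepting run. Let $q\in Q_x$ be a state of the run at depth $|x|$. Every $yw_i$ is accepted from $q$. Since $x_iyw_i\notin L$, the state $q$ lies in no $Q_{x_i}$. ∎

This is a one-sided cover-free property. The count below adapts the quadratic bound for cover-free families due to Bassalygo (see [DR82] and [Für96]).

*Proof of the upper bound in Theorem 4.2.* Let $\tau=\lceil\sqrt{2n}\,\rceil$ and $h=\lceil\log_d\sqrt{2n}\,\rceil$, so that $\tau\le d^h$. Fix $y\in\Sigma^h$. For each state $q$, let
$$\mathcal R_q=\{(xy)^{-1}L: q\in Q_x\}.$$
Call a residual *pinned* if it is the least element, under inclusion, of some $\mathcal R_q$. At most $n$ residuals are pinned.

Suppose there are $\tau+1$ distinct, nonempty, unpinned residuals $R_i=(x_iy)^{-1}L$, for $0\le i\le\tau$. Number them so that $R_i\not\subseteq R_j$ whenever $j<i$. Put
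$$E_i=Q_{x_i}\setminus\bigcup_{j<i}Q_{x_j}.$$
Since $R_i$ is not pinned, each $q\in E_i$ lies in some $Q_{x'}$ with $R_i\not\subseteq(x'y)^{-1}L$. These sets, together with the $i$ earlier sets $Q_{x_j}$, cover $Q_{x_i}$. Lemma 6.2 therefore gives $i+|E_i|>\tau$. The sets $E_i$ are disjoint, so
$$n\ge\sum_{i=0}^{\tau}(\tau-i+1)>\tau^2/2\ge n,$$
a contradiction.

Thus each $y\in\Sigma^h$ accounts for at most $n+\tau$ nonempty residuals. The empty residual and the words shorter than $h$ account for at most $s^h$ more. The total is at most
$$s^h(n+\tau+1)\le4sn(2n)^{\rho/2}.\qquad∎$$

## 7. The reduction from graph coloring

We prove Theorem 4.3 by using a learner to approximate the chromatic number $\chi$ of a graph with $\kappa$ vertices. We need two published results.

- For every $\eta>0$, approximating $\chi$ within a factor $\kappa^{1-\eta}$ is NP-hard [Zuc07].
- There are nonnegative vertex weights, of total at least $\chi/(1+\ln\kappa)$, under which every independent set has weight at most one ([Lov75], with linear programming duality).

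Deriving hardness of learning from hardness of finding small acceptors goes back at least to Pitt and Warmuth [PW93]. Graph products were used for biclique covers and NFW minimization by Chalermsook et al. [CHHK14]. The new step is Lemma 5.2, which embeds an arbitrary NFW for words of fixed length in a small acceptor for a derived language.

### 7.1. The target

Suppose a learner as in Theorem 4.3 exists. Since $18c/\rho<1$, we can fix an integer $k$ and a real $\eta>0$ with
$$3c\eta+18c/\rho+9c/k<1-2\eta. \tag{1}$$

Given a graph, add isolated vertices so that its vertex set is $V=\Sigma^b$ for some $b$. This preserves $\chi$ and increases the number of vertices by a factor of at most $s$. Put $\kappa=s^b$ and $\ell=2kb$.

Say that $x,x'\in V^k$ *conflict* if they differ and, at the first coordinate where they differ, their vertices are adjacent. Let
$$B=\{xx': x,x'\in V^k\text{ do not conflict}\}\subseteq\Sigma^\ell .$$
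The target is $\mathrm{Trees}_d(L_B)$.

**Lemma 7.1.** *For sufficiently large $\kappa$, the target has an NBT with at most $N=\chi^k\kappa^{6k/\rho+3}$ states.*

*Proof.* Fix a proper coloring with $\chi$ colors. Then $xx'\in B$ if and only if one of the following holds.

- The vertices $x_j$ and $x'_j$ have the same color for every $j$.
- For some $i$, they have the same color for every $j<i$, and $x_i,x'_i$ are distinct and nonadjacent.

Indeed, either condition makes the first differing pair, if there is one, nonadjacent. Conversely, suppose $xx'\in B$. If $x=x'$, the first condition holds. Otherwise the second holds at the first difference.

An NFW guesses the case and the index $i$. It stores its position, the colors of $x$, the vertex $x_i$, and the vertex currently being read. It needs at most $(\ell+1)(k+1)\chi^k\kappa^2$ states. Since $\varphi(\ell)=\kappa^{6k/\rho+o(1)}$, the claim follows from Lemma 5.2. ∎

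Call an NBW *consistent* if, for every $z\in\Sigma^\ell$, it accepts $zz0^\omega$ exactly when $z\in B$.

**Lemma 7.2.** *Every consistent NBW $M$ satisfies $\chi\le(1+\ln\kappa)\,|M|^{3/k}$.*

*Proof.* For each $x\in V^k$ we have $xx\in B$, so we may fix an accepting run on $xxxx0^\omega$. Assign to $x$ the triple of states reached after the first three copies of $x$.

If $x$ and $x'$ receive the same triple, splicing their runs gives an accepting run on $xx'xx'0^\omega$. By consistency, they do not conflict. Hence $V^k$ is a union of at most $|M|^3$ conflict-free sets.

Take the vertex weights described above, and give each tuple the product of the weights of its coordinates. In a conflict-free set, the first coordinates form an independent set, and the tails following any one first coordinate are again conflict-free. By induction on $k$, every conflict-free set has weight at most one. Therefore
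$$|M|^3\ge\big(\chi/(1+\ln\kappa)\big)^k.\qquad∎$$

### 7.2. Answering the queries

Because $k$ is constant, both $s^{2\ell}$ and $d^{2\ell}$ are polynomial in $\kappa$. In particular, $L_B$ has a DBW of polynomial size. We answer a membership query by inspecting the first $2\ell$ levels of the tree.

Given a hypothesis $H$, we compute the word acceptor $M_H$ of Lemma 3.1 and test all $s^\ell$ words $zz0^\omega$. There are three cases.

- If $M_H$ is consistent, we stop the simulation.
- If $M_H$ rejects $zz0^\omega$ for some $z\in B$, we return $\mathrm{tree}_d(zz0^\omega)$. This tree is in the target and is rejected by $H$.
- Otherwise $M_H$ accepts $zz0^\omega$ for some $z\notin B$. We return a tree accepted by $H$ with a path beginning with $zz$, which is outside the target. Under condition (1) of Theorem 4.3, we obtain it from Lemma 3.1(3). Under condition (2), we use $\mathrm{tree}_d(zz0^\omega)$.

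Under condition (1), every hypothesis has $O(N^c)$ states, so all counterexamples have size polynomial in $\kappa$. Under condition (2), all counterexamples have $O(\ell)$ states, so again every hypothesis has $O(N^c)$ states. In both cases the simulation takes time polynomial in $\kappa$.

### 7.3. Correctness

The simulation stops at the learner's final output at the latest, since a correct hypothesis yields a consistent acceptor. We thus obtain a consistent $M_H$ with $O(N^c)$ states. Put
$$E=(1+\ln\kappa)\,|M_H|^{3/k}.$$
By Lemmas 7.1 and 7.2,
$$\chi\le E\le O(\log\kappa)\cdot\chi^{3c}\,\kappa^{18c/\rho+9c/k}.$$

If $\chi\le\kappa^\eta$, inequality (1) gives $E\le\kappa^{1-\eta}$ for large $\kappa$. If $\chi>\kappa^\eta$, then $\kappa<\kappa^{1-\eta}\chi$. In either case, $\min(E,\kappa)$ approximates $\chi$ within a factor $\kappa^{1-\eta}$.

The padding by isolated vertices is absorbed by replacing $\eta$ with $\eta/2$, and small graphs are solved exactly. By [Zuc07], $\mathrm P=\mathrm{NP}$. This proves Theorem 4.3. ∎

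## 8. Discussion

For every fixed alphabet and arity $d\ge2$, the main theorem of [AAF19] remains true when the target is measured by a smallest nondeterministic Büchi tree acceptor. For $s>d$, the price is an exponent of order $\log_d s$. This order is necessary unconditionally for deterministic hypotheses. It is necessary for the nondeterministic hypotheses of Theorem 4.3 unless $\mathrm P=\mathrm{NP}$. When letters are valuations of atomic propositions and trees are binary, the exponent is linear in the number of propositions.

Two questions remain open. The first is the exact coefficient of $\rho$ in Theorem 4.2, which lies between $1/3$ and $1/2$. The second is whether the dependence on $\rho$ persists for more expressive hypotheses, such as alternating tree acceptors, to which our reduction does not apply.
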